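# A DISTRIBUTION-FREE OPTIMALITY THEOREM FOR WEIGHTED CROSS-VALIDATION IN GAUSSIAN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted least-squares cross-validation was proposed to make undersmoothing rarer without losing the reliability of cross-validation on complicated densities. We show that, for the Gaussian kernel on the real line, no bandwidth selector does this better, up to a relative change $\delta_n\asymp n^{-1/10}(\log n)^{3/2}$ in the weight. Let $h_\gamma$ minimise the expected criterion with weight $\gamma\in[1/n,1]$, so that $h_1$ is the MISE-optimal bandwidth, and let $n$ exceed an absolute constant. Consider any selector that, under every normal mixture, has probability at least $1/n$ of not exceeding $h_\gamma$. Under every density and for every $a<h_\gamma$, it falls below $a$ at least as often as the cross-validation bandwidth with weight $\gamma(1-\delta_n)$. The bandwidth with weight $\gamma(1+\delta_n)$ is itself such a selector. The inequality has no remainder term and needs no condition on the density, and $\delta_n$ is optimal up to its logarithmic factor. For the choice between two bandwidths, with a continuous symmetric kernel whose Fourier transform is nonincreasing, we prove an exact optimality property for all $n\ge2$.

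**Keywords:** Kernel density estimation; bandwidth selection; cross-validation; uniformly most accurate bounds; stochastic localisation.

**AMS Subject Classification (2020):** 62G07, 62G15, 62C07.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R$, and the estimator $f_n=n^{-1}\sum_iK_h(\cdot-X_i)$, where $K$ is a symmetric kernel and $\alpha_h=\alpha(\cdot/h)/h$. Write $R(\alpha)=\int\alpha^2$, and let $h_{\rm MISE}$ minimise ${\rm MISE}(f;n,h)={\rm E}\int(f_n-f)^2$. For a weight $\gamma>0$ put

$$
{\rm CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),\qquad L=(1-n^{-1})K*K-2K .
$$

Let $\hat h_\gamma$ and $h_\gamma(f)$ minimise, over all $h>0$, the functions ${\rm CV}_\gamma(h)$ and ${\rm ECV}_\gamma(f;h)={\rm E}_f{\rm CV}_\gamma(h)$. Both are nonincreasing in $\gamma$. For square integrable $f$,

$$
\gamma^{-1}{\rm ECV}_\gamma(f;h)+R(f)={\rm MISE}(f;n,h)+(\gamma^{-1}-1)\frac{R(K)}{nh}. \tag{1}
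$$

Thus $h_1=h_{\rm MISE}$, and $\hat h_1$ is the cross-validation bandwidth of Rudemo (1982) and Bowman (1984).

Cross-validation is asymptotically optimal without smoothness conditions (Stone, 1984), but it often chooses too small a bandwidth. Proposed remedies include smoothed, bagged and indirect cross-validation (Hall et al., 1992, Hall and Robinson, 2009, Savchuk et al., 2010). Loader (1999) argued that the undersmoothing reflects a real uncertainty in the problem, and that plug-in methods avoid it by oversmoothing difficult densities.

The weighted criterion is due to Tenreiro (2015), who traces the idea to Hart (1985). His aim was to control undersmoothing on easy densities while keeping the performance of cross-validation on hard ones. For smooth $f$ and $K$, and weights $\gamma=\gamma_n\le1$ bounded away from zero, his Theorem 2 and Proposition 2 give

$$
\frac{\hat h_\gamma}{h_{\rm MISE}}=\gamma^{-1/5}+\gamma^{7/10}n^{-1/10}\sigma Z_n,\qquad
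\frac{h_\gamma}{h_{\rm MISE}}=\gamma^{-1/5}+O(n^{-2/5}), \tag{2}
$$

where $\sigma=\sigma(f,K)>0$ and $Z_n$ is asymptotically standard normal. His comparison with other remedies rests on simulations.

This raises the following question. Among all selectors that do not oversmooth hard densities, which one undersmooths least? One would expect the answer to depend on the true density and on how undersmoothing is measured. For the Gaussian kernel and $n$ above an absolute constant, we prove that it does not. Up to a relative change of order $n^{-1/10}(\log n)^{3/2}$ in the weight, the answer is weighted cross-validation, simultaneously for all densities and all degrees of undersmoothing.

The closest earlier results are of two kinds. Hall and Marron (1987, 1991) and Fan and Marron (1992) give lower bounds that apply to all selectors. These are asymptotic minimax bounds on the relative error over classes of smooth densities. Celisse (2014), Arlot and Lerasle (2016) and Lacour et al. (2017) prove finite sample oracle inequalities for criteria that contain a multiplier like $1/\gamma$. These compare a selector with the best estimator in a family, rather than with other selectors. Our result compares the distribution functions of two selectors at a given density and sample size. It has no error term, so it also covers severe undersmoothing, about which (2) says only that its probability tends to zero.

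The statement resembles the optimality theorems for families with monotone likelihood ratio (Karlin and Rubin, 1956, Lehmann and Romano, 2005, Chapter 3). What replaces that property here is that increments of the criterion are U-statistics with positive definite kernels. We exploit this through the Gaussian decomposition of a measure that underlies stochastic localisation (Eldan, 2020), in the form given by El Alaoui and Montanari (2022). The Gaussian linearisation of a quadratic form is classical (Hubbard, 1959). We combine the decomposition with a fixed point argument that handles all competing bandwidths at once.

Section 2 treats the choice between two bandwidths, where the result is exact. Section 3 contains the main theorem and a version of it for selectors that satisfy an oracle inequality. The proofs are in Section 4.

## 2. Choosing between two bandwidths

We use two assumptions on the kernel:

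(K.1) $K$ is continuous, symmetric and integrable, $\int K=1$, and its Fourier transform is nonincreasing on $[0,\infty)$.

(K.2) $K$ is the standard Gaussian density.

The Gaussian, Laplace, logistic and Cauchy kernels satisfy (K.1). Nothing is assumed about $f$. A normal mixture always means a finite mixture of normal densities.

Fix $0<h<h'$. Let $\mathcal E$ be the set of densities with ${\rm ECV}_1(f;h')\le{\rm ECV}_1(f;h)$. These are the easy densities, for which the larger bandwidth is at least as good. A rule is a measurable function $\varphi:\mathbb R^n\to[0,1]$ giving the probability of choosing $h$. Its error probability is

$$
e(\varphi,f)={\rm E}_f\varphi\quad(f\in\mathcal E),\qquad e(\varphi,f)=1-{\rm E}_f\varphi\quad(f\notin\mathcal E).
$$

Let $\varphi_\gamma$ be the indicator of $\{{\rm CV}_\gamma(h)<{\rm CV}_\gamma(h')\}$.

**Theorem 1.** *Under (K.1), for every $n\ge2$, every $0<\gamma\le1$ and every rule $\varphi$,*

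$$
\sup_{f\in\mathcal E}\{e(\varphi_\gamma,f)-e(\varphi,f)\}\le\sup_{g\notin\mathcal E}\{e(\varphi,g)-e(\varphi_\gamma,g)\}^+ .
$$

*The right-hand supremum may be restricted to normal mixtures.*

Whatever a rule gains over $\varphi_\gamma$ at one easy density, its worst loss over the hard densities is at least as large. In particular, a rule that is as reliable as cross-validation on all hard normal mixtures cannot improve on it at any easy density.

## 3. Optimality of $\hat h_\gamma$

We now assume (K.2) and allow every bandwidth. For $\gamma\ge2/(3n)$ the minimisers $h_\gamma(f)$ and $\hat h_\gamma$ exist for every density, the latter with probability one (see Section 4). If they are not unique, any measurable choice may be used.

A selector is a measurable function, with values in $[0,\infty]$, of the sample and possibly of an independent randomisation. Let $\mathcal S_\gamma$ be the class of selectors $\tilde h$ such that

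$$
{\rm P}_g\big(\tilde h\le h_\gamma(g)\big)\ge1/n\quad\text{for every normal mixture }g .
$$

A selector is excluded only if it exceeds $h_\gamma(g)$ with probability greater than $1-1/n$ for some normal mixture $g$. For $\gamma=1$ the benchmark is $h_{\rm MISE}$, and smaller weights tolerate more oversmoothing.

**Theorem 2.** *Assume (K.2). There are absolute constants $\kappa$ and $n_0$ such that, with*

$$
\delta=\delta_n=\kappa\,n^{-1/10}(\log n)^{3/2},
$$

*the following holds for all $n\ge n_0$, all $\gamma\in[1/n,1]$ and every density $f$.*

*a) ${\rm P}_f\big(\hat h_{\gamma(1+\delta)}\le h_\gamma(f)\big)\ge1-1/n$.*

*b) For every $\tilde h\in\mathcal S_\gamma$ and every $0<a<h_\gamma(f)$,*

$$
{\rm P}_f\big(\hat h_{\gamma(1-\delta)}\le a\big)\le{\rm P}_f\big(\tilde h\le a\big).
$$

By a), $\hat h_{\gamma(1+\delta)}$ belongs to $\mathcal S_\gamma$. Hence the smallest possible undersmoothing probability lies between those of two neighbouring weighted bandwidths:

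$$
{\rm P}_f\big(\hat h_{\gamma(1-\delta)}\le a\big)\le\inf_{\tilde h\in\mathcal S_\gamma}{\rm P}_f(\tilde h\le a)\le{\rm P}_f\big(\hat h_{\gamma(1+\delta)}\le a\big),\qquad 0<a<h_\gamma(f).
$$

The infimum includes selectors designed with knowledge of $f$ and $a$. Integrating b) also gives ${\rm E}_f\ell(\hat h_{\gamma(1-\delta)})\le{\rm E}_f\ell(\tilde h)$ for every nonincreasing loss $\ell\ge0$ that vanishes on $[h_\gamma(f),\infty]$.

Applying b) to the selector that equals $0$ with probability $1/n$ and $\infty$ otherwise, we get

$$
{\rm P}_f\big(\hat h_{\gamma(1-\delta)}<h_\gamma(f)\big)\le1/n . \tag{3}
$$

Therefore $[\hat h_{1+\delta},\hat h_{1-\delta}]$ is a distribution-free confidence interval for $h_{\rm MISE}$, with level $1-2/n$.

The order of $\delta_n$ cannot be improved, apart from the logarithm. Take $f$ normal and $\gamma=1/2$. If $\delta_n$ were $O(n^{-1/10})$, then by (2) every limit law of $n^{1/10}(\hat h_{\gamma(1\pm\delta)}/h_\gamma-1)$ would be a nondegenerate normal law. Both a) and (3) would fail.

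Competitors may also be defined through their risk. Say that a bandwidth $\tilde h$ is *$\eta$-optimal* for a square integrable density $g$ if

$$
{\rm MISE}(g;n,\tilde h)\le\inf_{h>0}\Big\{{\rm MISE}(g;n,h)+\eta\,\frac{R(K)}{nh}\Big\}. \tag{4}
$$

Here the MISE is $\infty$ at $h=0$ and $R(g)$ at $h=\infty$. Condition (4) holds whenever $\tilde h$ does as well with $n$ observations as the optimal bandwidth does with $n'$ observations, for some $n'\in[n/(1+\eta),n]$.

**Theorem 3.** *Assume (K.2) and $n\ge n_0$. Let $0<\varepsilon\le1/12$ and $\gamma=(1-6\varepsilon)(1-\delta)$.*

*a) For every square integrable density $f$, the bandwidth $\hat h_\gamma$ is $(12\varepsilon+6\delta)$-optimal with probability at least $1-2/n$.*

*b) Let $\tilde h$ be $\varepsilon^2$-optimal with probability at least $1/n$ under every normal mixture. Then, for every density $f$ and every $0<a<h_1(f)$,*

$$
{\rm P}_f(\hat h_\gamma\le a)\le{\rm P}_f(\tilde h\le a).
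$$

Thus, given any sequence of selectors that is uniformly asymptotically optimal in the sense of (4), there are deterministic weights $\gamma_n\to1$ for which $\hat h_{\gamma_n}$ has the same property and undersmooths no more often, at every density.

We have not computed $\kappa$ and $n_0$, so Theorems 2 and 3 do not prescribe a weight for small samples. They also make no optimality claim about the upper tail of $\hat h_\gamma$.

## 4. Proofs

Let $\mathcal F\alpha(\omega)=\int e^{i\omega x}\alpha(x)dx$. For a bounded even function $W$ and a density $g$, put

$$
T(W)=\frac1{n-1}\sum_{i\ne j}W(X_i-X_j),\qquad T_g(W)={\rm E}_gT(W)=n\iint W(x-y)g(x)g(y)\,dx\,dy .
$$

We work with inverse bandwidths. For $0\le r<s$ let

$$
W_{r,s}(x)=\frac{rL(rx)-sL(sx)}{(s-r)R(K)} . \tag{5}
$$

With ${\rm CV}_\gamma(\infty)=0$ we have

$$
{\rm CV}_\gamma(1/r)-{\rm CV}_\gamma(1/s)=\frac{(s-r)R(K)}{n}\,\{\gamma T(W_{r,s})-1\}, \tag{6}
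$$

and the same identity links ${\rm ECV}_\gamma(g;\cdot)$ and $T_g$.

Under (K.1) we have $0\le\mathcal FK\le1$. Since $K$ is continuous, $\mathcal FK$ is then integrable and $R(K)\le K(0)$. The function $y\mapsto(1-n^{-1})y^2-2y$ decreases on $[0,1]$, so $\mathcal FL$ is nonpositive and nondecreasing in $|\omega|$. Consequently

$$
\mathcal FW_{r,s}\ge0,\qquad W_{r,s}(0)=-L(0)/R(K)\ge1 . \tag{7}
$$

We shall also use that normal mixtures are $L^1$-dense in the set of densities, and that $g\mapsto{\rm E}_g\psi$ is $L^1$-Lipschitz, with constant $n\sup|\psi|$, for every bounded statistic $\psi$.

**Proof of Theorem 1:** Let $W=W_{1/h',1/h}$ and $\psi=\varphi_\gamma-\varphi$. By (6), $\mathcal E=\{f:T_f(W)\le1\}$ and

$$
\psi\cdot\{T(W)-1/\gamma\}\ge0 . \tag{8}
$$

Both differences in the theorem are expectations of $\psi$. Let $u=\sup_g{\rm E}_g\psi$, the supremum being over all densities. We may assume $u>0$, and it suffices to prove that $\sup_{g\notin\mathcal E}{\rm E}_g\psi=u$.

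Take densities $f_j$ with ${\rm E}_{f_j}\psi\to u$, and fix $0<\varepsilon<1$. We claim that $T_{f_j}(W)>1-\varepsilon^2$ for all large $j$.

Let $\zeta(x)=\sqrt{2W(0)}\cos(\omega x+\vartheta)$, where $\omega$ has density proportional to $\mathcal FW$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. This process is bounded and centred, with covariance $W(x-y)$. Hence, as $\eta\to0$ with $n$ fixed,

$$
{\rm E}_\zeta\prod_i\{1+\eta\zeta(X_i)\}=1+\tfrac12(n-1)\eta^2T(W)+O(\eta^3),
$$

uniformly in the sample. For small $\eta$, the function $f_j(1+\eta\zeta)$ is a positive multiple of a density. The definition of $u$ therefore gives

$$
{\rm E}_{f_j}\Big[(\psi-u)\prod_i\{1+\eta\zeta(X_i)\}\Big]\le0 .
$$

Averaging over $\zeta$ and using (8), we obtain

$$
{\rm E}_{f_j}\psi-u+\tfrac12(n-1)\eta^2\{\gamma^{-1}{\rm E}_{f_j}\psi-uT_{f_j}(W)\}\le O(\eta^3).
$$

If $T_{f_j}(W)\le1-\varepsilon^2$ along a subsequence, then $\frac12(n-1)\eta^2u\varepsilon^2\le O(\eta^3)$. This is false for small $\eta$, and the claim follows.

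Choose $y$ with $n(W*f_j)(y)\ge T_{f_j}(W)$. Let $g$ be the mixture of $f_j$ and the point mass at $y$, with weights $1-\varepsilon$ and $\varepsilon$. By (7), for large $j$,

$$
T_g(W)\ge(1-\varepsilon^2)T_{f_j}(W)+\varepsilon^2nW(0)>(1-\varepsilon^2)^2+2\varepsilon^2>1 .
$$

Replacing the point mass by a narrow normal density gives a density $g\notin\mathcal E$ with ${\rm E}_g\psi\ge{\rm E}_{f_j}\psi-2n\varepsilon$. Let $j\to\infty$ and then $\varepsilon\to0$. Finally, the complement of $\mathcal E$ is open among densities in the $L^1$ distance, so normal mixtures suffice. ∎

From now on $K$ is Gaussian and $n$ exceeds a sufficiently large absolute constant. The letters $C$ and $c$ denote positive absolute constants that do not depend on $\kappa$.

Put $D(x)=-\{L(x)+xL'(x)\}/R(K)$ and $k(\omega)=e^{-\omega^2/2}$. Then

$$
W_{r,s}=\frac1{s-r}\int_r^sD(u\,\cdot)\,du,\qquad
\mathcal FD(\omega)=\frac{2\omega^2k(\omega)\{1-(1-n^{-1})k(\omega)\}}{R(K)}, \tag{9}
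$$

and $|D|\le D(0)=2\sqrt2-1+n^{-1}\in(3/2,2]$. We set $W_{s,s}=D(s\,\cdot)$.

The derivative of $s\mapsto{\rm CV}_\gamma(1/s)$ is $R(K)\{1-\gamma T(W_{s,s})\}/n$. If $\gamma\ge2/(3n)$ it is negative near zero. If the observations are distinct, it tends to $R(K)/n$ at infinity. So $\hat h_\gamma$ exists, and the same argument applies to $h_\gamma(g)$.

Define

$$
m(s)=\min_{0\le r\le s}T(W_{r,s}),\qquad m_g(s)=\min_{0\le r\le s}T_g(W_{r,s}).
$$

By (6),

$$
m(1/\hat h_\gamma)\ge1/\gamma,\qquad\text{and}\qquad m(s)>1/\gamma\ \Longrightarrow\ \hat h_\gamma\le1/s . \tag{10}
$$

The same statements hold for $m_g$ and $h_\gamma(g)$.

Let $\mathcal W_s$ be the set of mixtures $\int W_{r,s}\,\pi(dr)$, where $\pi$ is a probability measure on $[0,s]$. Then $m(s)$ and $m_g(s)$ are the minima of $T$ and $T_g$ over $\mathcal W_s$. We use the dilation invariant norm $\|W\|=(2\pi)^{-1}\int|\mathcal FW|$. It satisfies $|T(W)|\le n\|W\|$, and $\|W\|=D(0)\le2$ on $\mathcal W_s$.

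**Lemma 1.** *a) Every $W\in\mathcal W_1$ satisfies*

$$
c\,\omega^4e^{-4\omega^2}\le\mathcal FW(\omega)\le Ce^{-\omega^2/4},\qquad\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|W|\le C .
$$

*b) We have $\|W_{r,s}-W_{r',s}\|\le C|r-r'|/s$, and $\|W(\lambda\,\cdot)-W\|\le C|\log\lambda|$ for $W\in\mathcal W_s$ and $\lambda>0$.*

*c) The set $\mathcal W_s$ is convex and compact. For $0<\eta\le1/2$ it is covered by at most $\exp\{C\log^3(1/\eta)\}$ open balls of radius $\eta$ with centres in $\mathcal W_s$.*

**Proof:** We may take $s=1$. Every $W\in\mathcal W_1$ has the form $\int D(u\,\cdot)\,\nu(du)$, where $\nu$ is a probability measure on $(0,1]$ with $\nu((0,v])\le v$.

a) Since $1-k\ge\omega^2k/2$, we have $\mathcal FD\ge c\omega^4e^{-\omega^2}$. Together with $\nu([1/2,1])\ge1/2$, this gives the lower bound. It suffices to check the upper bounds for $W_{r,1}$. They follow from (9) when $r\ge1/2$, and from (5) and $\mathcal FL\le0$ when $r<1/2$.

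b) For $u_0>0$, we have ${\rm Re}\,u^{-2}\ge|u|^{-2}/2$ on the complex disc $|u-u_0|\le u_0/2$. Hence $u\mapsto u^{-1}\mathcal FD(\cdot/u)$ is holomorphic there, with values in $L^1$ and norm at most $C$. Cauchy's estimate gives $\|\partial_uD(u\,\cdot)\|\le C/u$. This proves the second bound, and the first for $r,r'\ge1/2$. On $(0,1/2]$ use $\partial_rW_{r,1}=(W_{r,1}-W_{r,r})/(1-r)$.

c) By b), $\mathcal W_1$ is the closed convex hull of a compact set, so it is compact. Cover $[\eta,1]$ by $O(\log(1/\eta))$ intervals $[u_0,5u_0/4]$. On each of them, Cauchy's estimates show that $u\mapsto D(u\,\cdot)$ is within $\eta$ of a Taylor polynomial of degree $O(\log(1/\eta))$. Since $\nu((0,\eta])\le\eta$, the set $\mathcal W_1$ lies within $3\eta$ of a ball of radius $C$ in a linear space of dimension $O(\log^2(1/\eta))$. The volume bound for coverings of this ball, and a change of $\eta$ by a constant factor, finish the proof. ∎

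The next lemma gives the rate $n^{-1/10}$ uniformly over all densities and bandwidths.

**Lemma 2.** *For every density $g$, every $s>0$, $W\in\mathcal W_s$ and $1\le z\le n^{1/5}$,*

$$
{\rm P}_g\big\{|T(W)-T_g(W)|>Cn^{-1/10}z^{1/2}(1+T_g(W))\big\}\le Ce^{-z}.
$$

**Proof:** By rescaling, take $s=1$. Put

$$
q=\sup_y\int_y^{y+1}g,\qquad\theta=\frac{T_g(W)}n=\frac1{2\pi}\int\mathcal FW\,|\mathcal Fg|^2>0 .
$$

We bound $q$ by the frequency splitting of Nash (1958). For $v>0$, Lemma 1.a) and the Cauchy–Schwarz inequality on $\{|\omega|>v\}$ give

$$
q\le C\sup(g*K_2)\le C\int e^{-2\omega^2}|\mathcal Fg(\omega)|\,d\omega\le C(v+v^{-3/2}\theta^{1/2}).
$$

Taking $v=\theta^{1/5}$ yields

$$
q\le C\theta^{1/5}\le Cn^{-1/5}(1+T_g(W)). \tag{11}
$$

Let $H=W*g$. By Lemma 1.a), $|H|\le|W|*g\le Cq$. Also, since $(1+\omega^2)\mathcal FW\le C$,

$$
\int H^2g\le q\sum_j\sup_{[j,j+1]}H^2\le2q\int(H^2+H'^2)\le Cq\theta .
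$$

With $w(x,y)=W(x-y)-H(x)-H(y)+\theta$, we have

$$
T(W)-T_g(W)=2\sum_i\{H(X_i)-\theta\}+\frac1{n-1}\sum_{i\ne j}w(X_i,X_j).
$$

By Bernstein's inequality, the first term has modulus at most $C\{(qT_g(W)z)^{1/2}+qz\}$ with probability at least $1-2e^{-z}$.

For the second term we use the inequality of Giné et al. (2000); see also Houdré and Reynaud-Bouret (2003). For a bounded symmetric degenerate kernel $w$, with probability at least $1-Ce^{-z}$,

$$
\Big|\sum_{i\ne j}w(X_i,X_j)\Big|\le C\big(n\sigma_1z^{1/2}+n\sigma_2z+n^{1/2}\sigma_3z^{3/2}+\sigma_4z^2\big).
$$

Here $\sigma_1^2={\rm E}w^2(X_1,X_2)$, $\sigma_2$ is the operator norm of $w$ on $L^2(g)$, $\sigma_3^2=\sup_x{\rm E}w^2(x,X_1)$ and $\sigma_4=\sup|w|$.

In our case $\sigma_4\le8$ and $\sup_x{\rm E}|w(x,X_1)|\le Cq$. Hence $\sigma_1^2$, $\sigma_3^2$ and, by Schur's test, $\sigma_2$ are at most $Cq$. Since $(q/n)^{1/2}z^{3/2}\le qz+z^2/n$, the two terms together are at most

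$$
C\big[\{q(1+T_g(W))z\}^{1/2}+qz+z^2/n\big].
$$

Now use (11) and $z\le n^{1/5}$. ∎

Let $\beta$ be an absolute constant, which is fixed at the end of the proof of Proposition 1. By Lemma 2 with $z=2\beta\log^3n$, we can choose $\kappa$ so that, for all $g$, $s$ and $W\in\mathcal W_s$,

$$
{\rm P}_g\Big\{|T(W)-T_g(W)|>\frac\delta{15}(1+T_g(W))\Big\}\le p_n:=\exp(-\beta\log^3n). \tag{12}
$$

We take $n$ large enough that $\delta\le1/3$.

The following deterministic lemma reduces an unbounded range of inverse bandwidths to polynomially many points.

**Lemma 3.** *For $b>0$ let $\Sigma(b)=\{be^{j/n^2}:j=0,\dots,n^5\}$. For every sample and every $u\ge b$ there is $s\in\Sigma(b)$ such that $s\le u$ and*

$$
m(s)\ge m(u)-C/n,\qquad T(W_{s,s})\ge T(W_{u,u})-C/n .
$$

**Proof:** If $u\le be^{n^3}$, take the largest point of $\Sigma(b)$ not exceeding $u$ and apply Lemma 1.b).

Otherwise, choose $s\in\Sigma(b)$ such that no number $s|X_i-X_j|$ lies in $[n^{-2},n^4]$. This is possible because each pair excludes at most $6n^2\log n+1$ points. Let $v\in[sn^{-2},s]$ and $d=|X_i-X_j|$. Either $vd<n^{-2}$, and then $D(vd)\ge D(0)-Cn^{-2}$, or $ud\ge vd>n^2$, and then $|D(vd)|+|D(ud)|\le Cn^{-2}$. In both cases $D(vd)\ge D(ud)-Cn^{-2}$. Thus $T(W_{v,v})\ge T(W_{u,u})-C/n$.

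At most a proportion $n^{-2}$ of any interval $[r,s]$ lies below $sn^{-2}$, and $|T(W_{v,v})|\le2n$ for all $v$. Averaging gives

$$
T(W_{s,s})\ge m(s)\ge T(W_{u,u})-C/n\ge m(u)-C/n . \qquad ∎
$$

We come to the main step.

**Proposition 1.** *Let $s>0$, $t\ge1$ and $\Delta=t\delta/5$. Let $\varphi:\mathbb R^n\to[0,1]$ be measurable, with ${\rm E}_g\varphi\ge1/n$ for every density $g$ such that $m_g(s)>t$. Then, for every density $f$ with $m_f(s)\le t$,*

$$
{\rm P}_f\{m(s)\ge t+3\Delta\}\le n^{-6}\,{\rm E}_f\varphi .
$$

**Proof:** Write $\Gamma=\{m(s)\ge t+3\Delta\}$. Let the sample $X$ be drawn from $f$, and let $B_1,B_2$ be two-sided Brownian motions independent of each other and of $X$.

*Step 1: a noisy observation of the sample.* For $\rho\ge0$ and $W\in\mathcal W_s$ define

$$
\xi(y)=\int\Big(\frac{\rho\,\mathcal FW(\omega)}{2\pi}\Big)^{1/2}\{\cos(\omega y)\,dB_1(\omega)+\sin(\omega y)\,dB_2(\omega)\}.
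$$

This is a centred Gaussian process with smooth covariance $\rho W(y-y')$, and we take a continuous version. Put

$$
G(y)=\rho\sum_iW(y-X_i)+\xi(y),\qquad g=\frac{fe^G}{\int fe^G}. \tag{13}
$$

The denominator has finite expectation, so $g$ is a random density.

Given $X=x$, the mean of $G(y)$ is the covariance between $\xi(y)$ and $\sum_i\xi(x_i)$. By the Cameron–Martin formula, the conditional law of $G$ has density

$$
\exp\Big\{\sum_iG(x_i)-\frac\rho2\sum_{i,j}W(x_i-x_j)\Big\}
$$

with respect to the law of $\xi$. The double sum equals $nW(0)+(n-1)T(W)$. Hence Bayes' formula gives, for every bounded statistic $\psi$,

$$
{\rm E}(\psi\mid G)=\frac{{\rm E}_g(\psi\,e^{-\lambda T(W)})}{{\rm E}_g(e^{-\lambda T(W)})},\qquad\lambda=\frac{\rho(n-1)}2 . \tag{14}
$$

On the right, ${\rm E}_g$ refers to an independent sample from $g$, with $g$ held fixed.

Consider the $G$-measurable events

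$$
A=\{T_g(W)\le t+\Delta\},\qquad A^*=A\cap\{m_g(s)>t\}.
$$

On $A$ we have $1+T_g(W)\le3t$, so (12) gives ${\rm P}_g\{T(W)>t+2\Delta\}\le p_n$. On $\Gamma$ we have $T(W)\ge t+3\Delta$. Therefore, on $A$, if $0\le\psi\le1$ and ${\rm E}_g\psi\ge1/n$, then

$$
{\rm E}_g(1_\Gamma e^{-\lambda T(W)})\le p_ne^{-\lambda(t+3\Delta)},\qquad
{\rm E}_g(\psi e^{-\lambda T(W)})\ge(n^{-1}-p_n)\,e^{-\lambda(t+2\Delta)} .
$$

For large $n$ we have $\lambda\Delta\ge\rho$ and $2np_n\le1$. So (14) yields

$$
{\rm P}(\Gamma\mid G)\le2np_ne^{-\rho}\,{\rm E}(\psi\mid G).
$$

We use this with $\psi=\varphi$ on $A^*$ and with $\psi=1$ on $A$. Taking expectations,

$$
{\rm P}(\Gamma\cap A^*)\le2np_ne^{-\rho}\,{\rm E}_f\varphi,\qquad{\rm P}(\Gamma\cap A)\le e^{-\rho}. \tag{15}
$$

It remains to cover a fixed fraction of $\Gamma$ by sufficiently few events of this form.

*Step 2: a net of observations.* Give $[0,\infty)\times\mathcal W_s$ the metric $|\rho-\rho'|+\|W-W'\|$. For each integer $M\ge n$, cover $[M-n,M-n+1]\times\mathcal W_s$ by open balls of radius $M^{-10}$ centred in that set. For $M=n$, include balls with centres in $\{0\}\times\mathcal W_s$ that cover $\{0\}\times\mathcal W_s$. By Lemma 1.c), at most $\exp(C\log^3M)$ balls are needed at level $M$.

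Call the centres $v=(\rho_v,W_v)$ nodes, and call two nodes neighbours if their balls meet. The levels of neighbours differ by at most one. Since $\log^3(n+j)\le4\log^3n+4\log^3(1+j)$,

$$
\sum_ve^{-\rho_v}\le\sum_{M\ge n}\exp\{C\log^3M-(M-n)\}\le\exp(C_1\log^3n), \tag{16}
$$

where $C_1$ does not depend on $\beta$ or $\kappa$.

Let $\xi_v,G_v,g_v,A_v,A_v^*$ be the objects of Step 1 at node $v$, all built from the same $X,B_1,B_2$. Let $\Omega$ be the event that $\int|g_v-g_{v'}|\le n^{-2}$ for all neighbours $v,v'$. We claim that

$$
{\rm P}(\Omega\mid X)\ge1/2 . \tag{17}
$$

Condition on $X$. Let $v$ have level $M$ and let $v'$ be a neighbour. Then $\|\rho_vW_v-\rho_{v'}W_{v'}\|\le CM^{-9}$. So the means of $G_v(y)$ and $G_{v'}(y)$ differ by at most $M^{-3}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the variance of $\xi_v(y)-\xi_{v'}(y)$ is at most $CM^{-9}$. The random set

$$
J=\{y:|G_v(y)-G_{v'}(y)|>2M^{-3}\}
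$$

therefore satisfies ${\rm P}(y\in J\mid X)\le2e^{-cM^3}$ for every $y$.

By Jensen's inequality, $1/\int fe^{G_v}\le\int fe^{-G_v}$. Also, $G_v(y)$ is conditionally Gaussian, with mean $O(M^2)$ and variance $O(M)$. The Cauchy–Schwarz inequality now gives

$$
{\rm E}\Big(\int_Jg_v\,\Big|\,X\Big)\le\iint f(y)f(y')\,{\rm E}\big(1_{\{y\in J\}}e^{G_v(y)-G_v(y')}\mid X\big)\,dy\,dy'\le e^{CM^2-cM^3},
$$

and likewise for $g_{v'}$. By Markov's inequality, outside an event of conditional probability $e^{-cM^3}$, both densities give $J$ mass at most $M^{-3}$. Their normalised restrictions to the complement of $J$ have ratio between $e^{-4M^{-3}}$ and $e^{4M^{-3}}$. Hence $\int|g_v-g_{v'}|\le CM^{-3}\le n^{-2}$.

Summed over all pairs of neighbours, the exceptional probabilities are at most $\sum_{M\ge n}\exp(C\log^3M-cM^3)\le1/2$. This proves (17). On $\Omega$, neighbours satisfy

$$
|T_{g_v}(V)-T_{g_{v'}}(V)|\le4/n\qquad\text{for all }V\in\mathcal W_s . \tag{18}
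$$

*Step 3: a fixed point.* We show that, for every $\bar\rho>0$,

$$
\Omega\subset\bigcup_vA_v^*\ \cup\bigcup_{v:\,\rho_v\ge\bar\rho-1}A_v . \tag{19}
$$

Fix an outcome in $\Omega$. On the compact convex set $Q=[0,\bar\rho]\times\mathcal W_s$, take a continuous partition of unity $(\chi_v)$ subordinate to the finitely many balls that meet $Q$. Put

$$
\Theta(\rho,W;V)=\sum_v\chi_v(\rho,W)\,T_{g_v}(V).
$$

This function is jointly continuous, and linear in $V$. To each $(\rho,W)\in Q$ associate the set of $(\rho',W')\in Q$ such that

- $W'$ minimises $\Theta(\rho,W;\cdot)$ on $\mathcal W_s$, and
- $\rho'$ maximises $\rho'\{t+\Delta/2-\Theta(\rho,W;W)\}$ on $[0,\bar\rho]$.

This correspondence has nonempty convex values and a closed graph. On a compact convex subset of a normed space, every such correspondence has a fixed point (Fan, 1952, Glicksberg, 1952). Let $(\rho,W)$ be one, and put

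$$
\mu=\Theta(\rho,W;W)=\min_{V\in\mathcal W_s}\Theta(\rho,W;V).
$$

Choose a node $v$ whose ball contains $(\rho,W)$, with $\rho_v=0$ if $\rho=0$. Every node contributing to $\Theta(\rho,W;\cdot)$ is a neighbour of $v$. By (18) and $\|W_v-W\|\le n^{-10}$,

$$
|m_{g_v}(s)-\mu|\le4/n,\qquad|T_{g_v}(W_v)-\mu|\le5/n<\Delta/2 .
$$

If $\mu>t+\Delta/2$, then $\rho=0$. So $g_v=f$ and $m_f(s)>t$, contrary to our assumption. If $\mu=t+\Delta/2$, then $A_v^*$ occurs. If $\mu<t+\Delta/2$, then $A_v$ occurs and $\rho=\bar\rho$, so that $\rho_v\ge\bar\rho-1$. This proves (19).

*Step 4: conclusion.* The event $\Gamma$ depends only on $X$. By (17), (19) and (15),

$$
\tfrac12{\rm P}_f(\Gamma)\le{\rm P}(\Gamma\cap\Omega)\le2np_n\,{\rm E}_f\varphi\sum_ve^{-\rho_v}+\sum_{v:\,\rho_v\ge\bar\rho-1}e^{-\rho_v}.
$$

By (16), the last sum tends to zero as $\bar\rho\to\infty$. Choosing $\beta=C_1+1$, we obtain

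$$
{\rm P}_f(\Gamma)\le4n\exp(-\log^3n)\,{\rm E}_f\varphi\le n^{-6}\,{\rm E}_f\varphi . \qquad ∎
$$

**Proof of Theorem 2:** Put $t=1/\gamma$ and $\Delta=t\delta/5$.

a) Let $s=1/h_\gamma(f)$. By (10), $T_f(W_{r,s})\ge t\ge1$ for all $r\le s$. Apply (12) at $r=js/n^2$, $j=0,\dots,n^2$, and use Lemma 1.b) between these points. With probability at least $1-(n^2+1)p_n\ge1-1/n$,

$$
m(s)\ge t(1-2\delta/15)-C/n>t/(1+\delta).
$$

By (10), this implies $\hat h_{\gamma(1+\delta)}\le1/s$.

b) Let $b=1/a$ and $\varphi={\rm P}(\tilde h\le a\mid X)$. We check the hypotheses of Proposition 1 for each $s\ge b$.

First, $m_f(s)\le t$, since otherwise (10) would give $h_\gamma(f)\le a$. Next, if a normal mixture $g$ has $m_g(s)>t$, then $h_\gamma(g)\le a$. Hence ${\rm E}_g\varphi\ge1/n$, because $\tilde h\in\mathcal S_\gamma$. Both $m_g(s)$ and ${\rm E}_g\varphi$ are $L^1$-continuous in $g$, so this bound extends to every density with $m_g(s)>t$.

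Suppose that $\hat h_{\gamma(1-\delta)}\le a$, and put $u=1/\hat h_{\gamma(1-\delta)}\ge b$. By (10), $m(u)\ge t/(1-\delta)\ge t+5\Delta$. By Lemma 3, $m(s)\ge t+3\Delta$ for some $s\in\Sigma(b)$. Proposition 1 now gives

$$
{\rm P}_f\big(\hat h_{\gamma(1-\delta)}\le a\big)\le(n^5+1)\,n^{-6}\,{\rm E}_f\varphi\le{\rm P}_f(\tilde h\le a). \qquad ∎
$$

**Proof of Theorem 3:** a) Put $\gamma_0=\gamma/(1+\delta)$ and $r=1/h_{\gamma_0}(f)$. We have

$$
0\le1/\gamma_0-1\le(1+12\varepsilon)(1+3\delta)-1\le12\varepsilon+6\delta .
$$

By (1), the bandwidth $1/r$ is $(12\varepsilon+6\delta)$-optimal. It therefore suffices to show that, with probability at least $1-2/n$, the MISE at $\hat h_\gamma$ does not exceed the MISE at $1/r$.

The continuous function $u\mapsto T_f(W_{u,u})$ has total variation at most $n\int_0^\infty|D'|\le Cn$. So $[r,\infty)$ splits into at most $Cn^2$ intervals $[b,b')$ on each of which it oscillates by at most $1/n$. For every left endpoint $b$, apply (12) to $W_{s,s}$ at all $s\in\Sigma(b)$. By Lemma 3, with probability at least $1-Cn^7p_n\ge1-1/n$,

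$$
T(W_{u,u})\le T_f(W_{u,u})+\tfrac\delta2\{1+T_f(W_{u,u})\}\qquad\text{for all }u\ge r . \tag{20}
$$

By Theorem 2.a), $\hat s=1/\hat h_\gamma\ge r$ with probability at least $1-1/n$. When both events occur, we average (20) over $[r,\hat s]$ and use (10) to get

$$
1+\delta\le1/\gamma\le T(W_{r,\hat s})\le T_f(W_{r,\hat s})+\tfrac\delta2\{1+T_f(W_{r,\hat s})\}.
$$

Hence $T_f(W_{r,\hat s})\ge1$. By the version of (6) for ${\rm ECV}_1$, this is the required comparison.

b) We show that $\tilde h\in\mathcal S_{1-6\varepsilon}$. By (9), $\mathcal FD(\omega)/\omega^4$ decreases in $|\omega|$. Hence $\mathcal F[W(\lambda\,\cdot)]\ge\lambda^{-5}\mathcal FW$ for $W\in\mathcal W_s$ and $\lambda\ge1$, and so $m_g(\lambda s)\ge\lambda^{-5}m_g(s)$.

Let $g$ be a normal mixture, $s=1/h_{1-6\varepsilon}(g)$ and $s'=s/(1-\varepsilon)$. By (10),

$$
m_g(s')\ge\frac{(1-\varepsilon)^5}{1-6\varepsilon}\ge\frac1{1-\varepsilon}\ge1+\varepsilon .
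$$

If $0\le r<s$, then $s'-r>\varepsilon s'$, and (6) gives

$$
{\rm MISE}(g;n,1/r)>{\rm MISE}(g;n,1/s')+\varepsilon^2R(K)s'/n .
$$

Thus no bandwidth larger than $h_{1-6\varepsilon}(g)$ is $\varepsilon^2$-optimal for $g$, and $\tilde h\in\mathcal S_{1-6\varepsilon}$. Since $h_1(f)\le h_{1-6\varepsilon}(f)$, the result follows from Theorem 2.b). ∎
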